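# Actor-critic algorithms for hierarchical Markov decision processes: two counterexamples and a short convergence proof for corrected recursions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Bhatnagar and Panigrahi (2006) that their actor-critic algorithm for finite, discounted hierarchical Markov decision processes converges almost surely to a neighbourhood of the set of stationary points. As printed, the theorem is false, and we give one-state examples of two independent failures. We prove its conclusion for the same models after two changes to the algorithm: the actor receives a signal that reflects the current perturbation, and the policy is moved slightly inward before it is perturbed. Randomized perturbations need no further assumption. For Hadamard perturbations, we assume that all coordinates use distinct columns and that the ratio of successive actor step-sizes tends to one. The proof compares two weighted Moreau envelopes. It uses no differential equation and has no separate boundary case.

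*Keywords:* Hierarchical decision making; Actor-critic algorithms; Markov decision processes; Stochastic approximation; Moreau envelope

## 1. Introduction

In a hierarchical Markov decision process (MDP), a higher level (HL) controller acts once for every $T$ actions of a lower level (LL) controller (Chang, Fard, Marcus, & Shayman, 2003). In Bhatnagar and Panigrahi (2006), henceforth BP, a simulation based actor-critic algorithm is proposed for this model. Its actor uses one-simulation simultaneous perturbation estimates (Spall, 1997), with either random signs or the Hadamard sequences of Bhatnagar, Fu, Marcus, and Wang (2003). Theorem 1 of BP asserts that, for every $\varepsilon>0$ and every sufficiently small perturbation size $\delta$, the policies converge almost surely to the $\varepsilon$-neighbourhood of the set of stationary points.

The proof sketched in BP replaces the critic by the exact value of the perturbed policy and expands that value at interior points. It then appeals to ordinary differential equation (ODE) theory, and to earlier work for the boundary. Both the replacement and the boundary step fail. The critic value used by the actor is independent of the current random perturbation, so the unprojected actor increment has mean zero. Even with an exact critic, projecting the perturbed policy can trap the actor near a non-stationary vertex. **The printed theorem is therefore false.** We prove its conclusion for two corrected algorithms, one of which retains BP's critic, step-sizes and fixed number of simulations per iteration.

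Recursions with a persistent bias are usually studied through continuous-time dynamics (Tadić & Doucet, 2017; Bolte, Le, Moulines, & Pauwels, 2024; Paul, Shenoy, & Mahindrakar, 2026). Projections make this route delicate: in Borowski and Miasojedow (2025), a gap in the standard argument is reported and closed for hyperrectangles. The work closest to our method is Davis and Drusvyatskiy (2018), where the Moreau envelope serves as a Liapunov function for projected stochastic subgradient steps. Our Lemma 4 adapts their calculation. Scaled envelopes appear in Nazari, Tarzanagh, and Michailidis (2020). In Li and Milzarek (2022), the envelope yields almost sure convergence for unbiased estimates.

We add two devices that we have not seen elsewhere. The weights in the envelope are evaluated at the minimization variable, which accommodates the different objectives of the different states. The gap between two such envelopes then controls the distance to the stationary set in spite of the bias. The only probabilistic theorem needed for convergence is that an $L^2$-bounded martingale converges almost surely. One argument covers the interior, the boundary and both types of perturbation.

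Section 2 contains the framework, the algorithms and the convergence proof. Section 3 contains the counterexamples. We do not treat the approximation algorithms of BP.

## 2. Framework and the actor-critic algorithms

We observe the process at the HL decision instants. Its state $x$, a pair of HL and LL states, lies in a finite set $S$. An HL action $a\in\{0,\dots,N\}$ is chosen, followed by a $T$-step LL policy $d\in\{0,\dots,N'\}$. Simulating the $T$ steps returns a bounded cost $\tilde R$ with mean $R(x,a,d)$ and a next state $x'$ with law $p(\cdot\mid x,a,d)$. The discount factor is $\gamma\in(0,1)$. We need nothing else about the model.

A randomized policy $\theta$ has one *block* $(\pi^u(x;a))_{a=1}^N$ for each $x$ and one block $(\pi^l(x,a;d))_{d=1}^{N'}$ for each $(x,a)$. Each block lies in a simplex $\{y\ge0:\sum_jy_j\le1\}$, and action $0$ receives the remaining probability. We write $\theta^i$ for block $i$, $x_i$ for its state and $\nabla_i$ for the gradient in that block. Let $\Theta$ be the product of the simplexes. The Euclidean projection $\Gamma$ onto $\Theta$ acts block by block. Define

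$$(\mathcal T_\theta V)(x)=\sum_{a,d}\pi^u(x;a)\pi^l(x,a;d)\Big[R(x,a,d)+\gamma\sum_yp(y\mid x,a,d)V(y)\Big].\tag{1}$$

Thus $\mathcal T_\theta V=R_\theta+\gamma\Pi_\theta V$, where $\Pi_\theta$ is a stochastic matrix. The value function $V_\theta=(I-\gamma\Pi_\theta)^{-1}R_\theta$ is rational in $\theta$ with no pole on $\Theta$, so it is smooth near $\Theta$. Put $g^i(\theta)=\nabla_iV_\theta(x_i)$ and

$$M=\{\theta\in\Theta:\langle g^i(\theta),z^i-\theta^i\rangle\ge0\text{ for all }i\text{ and all }z\in\Theta\}.\tag{2}$$

Let $M^\varepsilon=\{\theta\in\Theta:\operatorname{dist}(\theta,M)<\varepsilon\}$. The set $M$ consists of the equilibria of the projected ODEs (16)–(17) of BP. The definition displayed in BP omits a minus sign, which reverses the inequality in (2). We call that set $M_+$. Our counterexamples apply to both readings.

As in BP, the positive step-sizes satisfy

$$\sum_nb(n)=\sum_nc(n)=\infty,\qquad\sum_n\big(b(n)^2+c(n)^2\big)<\infty,\qquad c(n)=o(b(n)).\tag{3}$$

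Let $\mathcal F_n$ be the history before iteration $n$. That iteration uses a vector $\Delta_n$ of signs, one for each coordinate of $\theta$, obtained in one of two ways.

*Construction (A): randomized perturbations.* The signs are fair, mutually independent and independent of $\mathcal F_n$. We set $P=1$.

*Construction (B): deterministic perturbations.* Take a $P\times P$ matrix of signs with orthogonal columns, the first of which is constant. Give each coordinate of $\theta$ its own non-constant column, and read $\Delta_n$ from row $n\bmod P$. In this case we also assume $c(n+1)/c(n)\to1$.

BP states neither the distinctness of columns across blocks nor the ratio condition, but the cancellations invoked there rely on both. For instance, when $N=N'=1$, BP's HL and LL perturbations coincide, so their ratio does not average to zero. Under either construction above,

$$E\Big[\sum_{k=n}^{n+P-1}\Delta_k\,\Big|\,\mathcal F_n\Big]=0,\qquad E\Big[\sum_{k=n}^{n+P-1}\Delta_k\Delta_k^{\mathsf T}\,\Big|\,\mathcal F_n\Big]=PI.\tag{4}$$

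### 2.1. The original algorithm

Fix $\delta>0$ and an integer $L\ge1$, and let $V_{0,0}=0$. Iteration $n$ forms the perturbed policy

$$\bar\theta_n=\Gamma(\theta_n-\delta\Delta_n).\tag{5}$$

For $m=0,\dots,L-1$ and each $x$, a fresh pair $(\tilde R,x')$ is simulated from $x$ under $\bar\theta_n$. The critic is updated by

$$V_{n,m+1}(x)=(1-b(n))V_{n,m}(x)+b(n)Y_{n,m}(x),\qquad Y_{n,m}(x)=\tilde R+\gamma V_{n,m}(x').\tag{6}$$

Its last value becomes $V_{n+1,0}$. The actor is updated by

$$\theta_{n+1}=\Gamma(\theta_n+c(n)h_n),\qquad h_n^i=W_n(x_i)\Delta_n^i/\delta.\tag{7}$$

With the signal $W_n=V_{n,0}$, these are recursions (3)–(5) of BP.

### 2.2. Corrected algorithms

Let $\theta^\circ$ be the uniform policy, $\bar N=\max(N,N',1)$ and $\kappa=\bar N(\bar N+1)$. For $\delta\le1/\kappa$, we replace (5) by

$$\bar\theta_n=\theta_n^\delta-\delta\Delta_n,\qquad\theta^\delta=(1-\kappa\delta)\theta+\kappa\delta\,\theta^\circ.\tag{8}$$

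Every action has probability at least $\bar N\delta$ under $\theta^\delta$, and the perturbation changes that probability by at most $\bar N\delta$. Hence $\bar\theta_n\in\Theta$. Shrinking before perturbing is a device of Flaxman, Kalai, and McMahan (2005). We combine (6)–(8) with either of two signals.

*Corrected Algorithm 1 (CA1).* Make $L_n$ critic updates in iteration $n$, where $\{L_n\}$ is a given sequence with $b(n)L_n\to\infty$. Take $W_n=V_{n,L_n}$.

*Corrected Algorithm 2 (CA2).* Keep $L$ fixed and take $W_n=Y_{n,0}$.

CA1 makes valid the two approximations on which BP's sketch rests; growing inner loops are also used in Prashanth and Ghavamzadeh (2016). CA2 needs no more simulation than the original algorithm. Its actor is driven by a one-step simulated target, in the spirit of Konda and Borkar (1999).

### 2.3. Convergence analysis

Once $b(n)\le1$, recursion (6) preserves every sup-norm ball about $0$ of radius at least $\sup|\tilde R|/(1-\gamma)$. Only finitely many updates precede this. Hence $V_{n,m}$, $Y_{n,m}$ and $V_\theta$ are bounded by a deterministic constant $B$ independent of $\delta$. In particular, for fixed $\delta$, the $h_n$ are bounded and $\theta_{n+1}-\theta_n\to0$ uniformly over sample paths.

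Below, constants in $O(\cdot)$ do not depend on $n$, $\delta$, $\theta_0$ or the sample path. A term $o(1)$ tends to zero almost surely as $n\to\infty$ with $\delta$ fixed. Let $F(\theta)=\sum_xV_\theta(x)$, the Liapunov function proposed in BP.

**Lemma 1.** *There are smooth functions $w_i\ge1$ on $\Theta$ with $\nabla_iF=w_ig^i$. Moreover, the set $F(M)$ is finite.*

**Proof.** Let $G_\theta=\sum_{k\ge0}\gamma^k\Pi_\theta^k$, so that $G_\theta\ge I$ entrywise. Let $q^i(\theta)$ be the gradient of $(\mathcal T_\theta V)(x_i)$ in block $i$, with $V$ held fixed at $V_\theta$. Block $i$ enters $\mathcal T_\theta$ only in row $x_i$. Differentiating $V_\theta=\mathcal T_\theta V_\theta$ therefore gives the familiar policy gradient formula

$$\nabla_iV_\theta(y)=G_\theta(y,x_i)\,q^i(\theta).\tag{9}$$

Take $w_i=\sum_yG_\theta(y,x_i)/G_\theta(x_i,x_i)$.

Now let $\theta\in M$ and fix $x$. With $V=V_\theta$ held fixed, (1) is affine in each block. Since $g^i$ is a positive multiple of $q^i$, each block at $x$ minimizes (1) when the others are held fixed. Write $Q(a,d)$ for the bracket in (1), and choose $a,d$ with $\pi^u(x;a)\pi^l(x,a;d)>0$. Minimality in the HL block, and then in the block $(x,a)$, gives

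$$V_\theta(x)=\sum_{d'}\pi^l(x,a;d')Q(a,d')=Q(a,d).$$

As $x$ was arbitrary, $V_\theta$ is the value function of a deterministic policy. There are finitely many of these. □

We treat CA1 first. Since $h_n$ is linear in the signal, only the conditional mean of the critic needs to be accurate. Put $H_n=\sum_{k=n}^{n+P-1}h_k$.

**Lemma 2.** *For CA1,*

$$E[H_n\mid\mathcal F_n]=-Pg(\theta_n)+O(\delta)+o(1).\tag{10}$$

**Proof.** By (6), the mean error $e_m=E[V_{k,m}\mid\mathcal F_k,\Delta_k]-V_{\bar\theta_k}$ satisfies $e_{m+1}=\big((1-b(k))I+b(k)\gamma\Pi_{\bar\theta_k}\big)e_m$. Hence, for large $k$,

$$\big\|E[W_k\mid\mathcal F_k,\Delta_k]-V_{\bar\theta_k}\big\|_\infty\le2B\exp\big(-(1-\gamma)b(k)L_k\big)\to0.\tag{11}$$

Write $f_x(\theta)=V_\theta(x)$. For $n\le k<n+P$ we have $\theta_k-\theta_n=o(1)$, and also $\theta_n^\delta-\theta_n=O(\delta)$. Taylor's formula gives

$$\begin{aligned}E[W_k(x)\mid\mathcal F_k,\Delta_k]&=f_x(\theta_n^\delta-\delta\Delta_k)+o(1)\\&=f_x(\theta_n^\delta)-\delta\langle\nabla f_x(\theta_n),\Delta_k\rangle+O(\delta^2)+o(1),\end{aligned}\tag{12}$$

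with errors uniform over sample paths. Set $x=x_i$, multiply by $\Delta_k^i/\delta$, sum over $k$, condition on $\mathcal F_n$ and apply (4). □

For $z\in\Theta$, define $\langle v,v'\rangle_z=\sum_iw_i(z)\langle v^i,v'^i\rangle$, with norm $|v|_z\ge|v|$. By Lemma 1, $\langle\nabla F(z),v\rangle=\langle g(z),v\rangle_z$. Since $\nabla F$ and $g$ are Lipschitz on $\Theta$, there is $K>0$ such that

$$\big|F(\theta)-F(z)-\langle g(\theta),\theta-z\rangle_z\big|\le K|\theta-z|_z^2\qquad(\theta,z\in\Theta).\tag{13}$$

Define the envelopes

$$\Phi_\lambda(\theta)=\min_{z\in\Theta}\big\{F(z)+\lambda|\theta-z|_z^2\big\},\qquad\Phi=\Phi_K,\qquad\Psi=\Phi_{2K}.$$

They are continuous because $\Theta$ is compact, and $\Phi\le\Psi\le F$.

**Lemma 3.** *We have $\Phi=\Psi=F$ on $M$, and $\Phi<\Psi<F$ on $\Theta\setminus M$.*

**Proof.** If $\theta\in M$, then $\langle g(\theta),\theta-z\rangle_z\le0$ for all $z$. So (13) gives $F(\theta)\le\Phi(\theta)$.

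If $\Psi(\theta)=F(\theta)$, then $z=\theta$ attains the minimum defining $\Psi(\theta)$. The first-order condition there is $\langle\nabla F(\theta),z-\theta\rangle\ge0$ for all $z\in\Theta$. Varying one block at a time shows that $\theta\in M$.

If $\Phi(\theta)=\Psi(\theta)$, let $z$ attain $\Psi(\theta)$. Then $\Phi(\theta)\le\Psi(\theta)-K|\theta-z|_z^2$, so $z=\theta$. Thus $\Psi(\theta)=F(\theta)$, and again $\theta\in M$. □

**Lemma 4.** *Suppose (10) holds. There is a constant $C>0$, independent of $\delta$ and $\theta_0$, such that for $\lambda\in\{K,2K\}$ and $n=0,P,2P,\dots$,*

$$\Phi_\lambda(\theta_{n+P})\le\Phi_\lambda(\theta_n)-2\lambda Pc(n)\big[(F-\Psi)(\theta_n)-C\delta-o(1)\big]+\xi_n^\lambda,\tag{14}$$

*where the series $\xi_0^\lambda+\xi_P^\lambda+\xi_{2P}^\lambda+\cdots$ converges almost surely.*

**Proof.** Let $z$ attain $\Phi_\lambda(\theta_n)$. We take the lexicographically least minimizer, so that $z$ is $\mathcal F_n$-measurable. Since $\Gamma$ acts block by block, it is nonexpansive for $|\cdot|_z$. Hence

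$$|\theta_{k+1}-z|_z^2\le|\theta_k-z|_z^2+2c(k)\langle h_k,\theta_k-z\rangle_z+c(k)^2|h_k|_z^2.$$

Sum over $n\le k<n+P$, using $\theta_k=\theta_n+o(1)$ and $c(k)=c(n)(1+o(1))$. Taking $z$ as a trial point for $\Phi_\lambda(\theta_{n+P})$ gives

$$\Phi_\lambda(\theta_{n+P})\le\Phi_\lambda(\theta_n)+2\lambda c(n)\big[\langle H_n,\theta_n-z\rangle_z+o(1)\big].$$

Put $\xi_n^\lambda=2\lambda c(n)\langle H_n-E[H_n\mid\mathcal F_n],\theta_n-z\rangle_z$. Along multiples of $P$, these are martingale differences. For fixed $\delta$ they are bounded by a constant times $c(n)$, so their series converges by (3). Now (14) follows from (10), because (13) and $K\le\lambda\le2K$ give

$$\langle g(\theta_n),\theta_n-z\rangle_z\ge F(\theta_n)-F(z)-\lambda|\theta_n-z|_z^2=(F-\Phi_\lambda)(\theta_n)\ge(F-\Psi)(\theta_n).\qquad\square$$

We can now prove the main result. Its last step is an excursion argument of the kind that goes back to Nurminskii (1972).

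**Theorem 1.** *Consider CA1 or CA2, with step-sizes satisfying (3) and with Construction (A) or (B) as specified above. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$ and $\theta_0\in\Theta$, with probability one $\theta_n\in M^\varepsilon$ for all sufficiently large $n$.*

**Proof for CA1.** By Lemmas 1 and 3 and compactness, we can choose $\eta>0$ such that distinct elements of $F(M)$ differ by at least $4\eta$, and $\Psi-\Phi\ge4\eta$ outside $M^{\varepsilon/2}$. The sets

$$U_v=\{\theta\in\Theta:v-\eta<\Phi(\theta),\ \Psi(\theta)<v+\eta\},\qquad v\in F(M),$$

are disjoint and open in $\Theta$, and their union $U$ contains $M$. Hence $F-\Psi\ge\rho$ outside $U$, for some $\rho>0$. Set $\delta_0=\min\{1/\kappa,\rho/(2C)\}$.

Fix $\delta\le\delta_0$ and a sample path on which the conclusions of Lemma 4 hold. Consider only times that are multiples of $P$. Whenever $n$ is large and $\theta_n\notin U$, both envelopes satisfy

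$$\Phi_\lambda(\theta_{n+P})\le\Phi_\lambda(\theta_n)-\tfrac12K\rho\,c(n)+\xi_n^\lambda.\tag{15}$$

The envelopes are bounded, and $\sum_jc(jP)=\infty$ by (3) and, under (B), the ratio condition. Thus $U$ is visited infinitely often.

Let $n<n'$ be consecutive visits, to $U_v$ and $U_{v'}$ respectively, and let $n<k\le n'$. The step from $n$ to $n+P$ changes $\Psi$ by $o(1)$, and all later steps up to $n'$ obey (15). For large $n$, the Cauchy criterion for the two series in Lemma 4 gives $\Psi(\theta_k)\le\Psi(\theta_n)+\eta$ and $\Phi(\theta_{n'})\le\Phi(\theta_k)+\eta$. Therefore

$$v'-2\eta<\Phi(\theta_k)\le\Psi(\theta_k)<v+2\eta.\tag{16}$$

This forces $v'\le v$. Since $F(M)$ is finite, $v'=v$ from some visit onward. Then (16) gives $(\Psi-\Phi)(\theta_k)<4\eta$, so $\theta_k\in M^{\varepsilon/2}$ for every large multiple $k$ of $P$. As $\theta_{n+1}-\theta_n\to0$, all sufficiently late iterates lie in $M^\varepsilon$. □

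**Proof for CA2.** By (9), the field $q$ defines the same set $M$ as $g$ does. It also satisfies Lemma 1, with weights $\sum_yG_\theta(y,x_i)\ge1$. Everything after Lemma 2 thus applies with $q$ in place of $g$, once we prove (10) for $q$.

Number the critic updates by $j=nL+m$, $0\le m<L$. The noise terms $b(n)(Y_j-\mathcal T_{\bar\theta_n}V_j)$ are martingale differences with square-summable bounds. The tail $r_j$ of their series, starting at index $j$, therefore tends to zero almost surely. Adding this tail to the iterate, as in the perturbed state method (Kushner & Yin, 2003), turns (6) into

$$V_{j+1}+r_{j+1}=V_j+r_j+b(n)(\gamma\Pi_{\bar\theta_n}-I)(V_j-V_{\bar\theta_n}).$$

Let $e_j=V_j+r_j-V_{\theta_n}$. We have $V_{\bar\theta_n}-V_{\theta_n}=O(\delta)$ and, by (3), $V_{\theta_{n+1}}-V_{\theta_n}=o(b(n))$. Hence, for large $j$,

$$\|e_{j+1}\|_\infty\le\big(1-(1-\gamma)b(n)\big)\|e_j\|_\infty+b(n)\big(O(\delta)+o(1)\big).$$

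Since $\sum b(n)=\infty$, it follows that $V_{n,0}=V_{\theta_n}+O(\delta)+o(1)$.

Next, $E[W_k\mid\mathcal F_k,\Delta_k]=\mathcal T_{\bar\theta_k}V_{k,0}$, and $V_{k,0}-V_{n,0}\to0$ uniformly over sample paths for $n\le k<n+P$. So (12) holds for $f_x(\theta)=(\mathcal T_\theta V_{n,0})(x)$, a polynomial with bounded $\mathcal F_n$-measurable coefficients. Applying (4) as before, and then the estimate for $V_{n,0}$, gives

$$E[H_n^i\mid\mathcal F_n]=-P\nabla_if_{x_i}(\theta_n)+O(\delta)+o(1)=-Pq^i(\theta_n)+O(\delta)+o(1).\qquad\square$$

## 3. Counterexamples

Both examples have one state, one LL action and zero LL cost. They use Construction (A), under which Theorem 1 of BP is stated. The step-sizes are any that satisfy (3) with $b(n)\le1$.

First take two HL actions with costs $1$ and $2$, and let $\theta\in[0,1]$ be the probability of the second. Then $V_\theta=(1+\theta)/(1-\gamma)$, $M=\{0\}$ and $M_+=\{1\}$.

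**Proposition 1.** *In this model, for every $\delta>0$, $L\ge1$ and $\theta_0$, the original algorithm satisfies*

$$\Pr\big(\theta_n\in[\tfrac14,\tfrac34]\text{ for all large }n\big)>0.$$

*The same holds if $W_n=V_{n,L}$ is used in place of $V_{n,0}$.*

**Proof.** With $B=2/(1-\gamma)$, all targets $Y_{n,m}$ lie in $[1,B]$. So $b(0)\le W_n\le B$ for $n\ge1$. The unprojected actor steps therefore have signs $\Delta_n$, and their lengths tend to zero and have a divergent sum, uniformly over sample paths.

Let $E_s$ be the event that, for all $n<s$, $\Delta_n=1$ if $\theta_n\le1/2$ and $\Delta_n=-1$ otherwise. Then $\Pr(E_s)=2^{-s}$. On $E_s$, every step before time $s$ points towards $1/2$. For all sufficiently large $s$, it follows that $|\theta_s-1/2|\le1/8$ on $E_s$.

The value $V_{n,0}$ is $\mathcal F_n$-measurable, so the terms $c(n)V_{n,0}\Delta_n/\delta$, $n\ge s$, are martingale differences. By Doob's maximal inequality, the conditional probability given $E_s$ that some partial sum exceeds $1/16$ in absolute value is at most

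$$(16B/\delta)^2\sum_{n\ge s}c(n)^2.$$

This is below one for large $s$. Using $V_{n,L}$ changes the partial sums by at most $(LB/\delta)\sum_{n\ge s}b(n)c(n)$, which is below $1/16$ for large $s$ by (3). In either case, with positive probability, the projection is inactive from time $s$ onward and $|\theta_n-1/2|\le1/4$ for all $n\ge s$. □

Thus Theorem 1 of BP fails for $\varepsilon=1/8$, and shifting the index of the critic does not repair it. The proof does not use the form of $\bar\theta_n$, so (8) alone does not repair it either.

The second example shows that an accurate critic alone is also insufficient. Take HL actions $0,1,2$ with costs $0$, $1-\gamma$ and $3(1-\gamma)$. Then $\Theta$ is a triangle, $V_y=y_1+3y_2$, $M=\{(0,0)\}$ and $M_+=\{(0,1)\}$. Let $y^*=(1,0)$.

**Proposition 2.** *In this model, run (5) and (7) from $\theta_0=y^*$, with any $\delta\in(0,1]$. Suppose that $0\le W_n\le3$ and that $E[W_n\mid\mathcal F_n,\Delta_n]-V_{\bar\theta_n}\to0$ uniformly over sample paths. Then, with positive probability, $|\theta_n-y^*|<1/2$ for all $n$.*

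The hypothesis holds for the exact critic $W_n=V_{\bar\theta_n}$ and, by (11), for the critic of CA1.

**Proof.** The function $\bar h(y)=E[V_{\Gamma(y-\delta\Delta)}\Delta]/\delta$ is continuous. At $y^*$ we have:

| $\Delta$ | $(1,1)$ | $(1,-1)$ | $(-1,1)$ | $(-1,-1)$ |
|---|---|---|---|---|
| $\Gamma(y^*-\delta\Delta)$ | $(1-\delta,0)$ | $(1-\delta,\delta)$ | $y^*$ | $y^*$ |
| Value | $1-\delta$ | $1+2\delta$ | $1$ | $1$ |

Hence $\bar h(y^*)=\frac14(1,-3)$, and $\langle\bar h(y^*),y-y^*\rangle\le-\frac14|y-y^*|$ for all $y\in\Theta$.

By continuity, there is $\rho\in(0,1/2)$ such that $|E[h_n\mid\mathcal F_n]-\bar h(y^*)|\le1/4$ whenever $n$ is large and $|\theta_n-y^*|\le\rho$. At such times $\langle E[h_n\mid\mathcal F_n],\theta_n-y^*\rangle\le0$. Since $\Gamma$ is nonexpansive and $|h_n|^2\le18/\delta^2$, we then have

$$E\big[|\theta_{n+1}-y^*|^2\mid\mathcal F_n\big]\le|\theta_n-y^*|^2+18c(n)^2/\delta^2.$$

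With probability $4^{-s}$, we have $\Delta_n=(1,1)$ for all $n<s$. On this event $\theta_0=\dots=\theta_s=y^*$, because $\Gamma(y^*+t(1,1))=y^*$ for $t\ge0$. Now sum the last inequality from a large $s$ up to the first time that $|\theta_n-y^*|>\rho$. The conditional probability that this time is finite is at most

$$18(\delta\rho)^{-2}\sum_{n\ge s}c(n)^2,$$

which is below one for large $s$. □
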